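# Noisy binary search when the player can throw matches

Claude

*Autonomous unpublished manuscript*

## Abstract

A newcomer is placed on a tennis ladder by playing matches against adaptively chosen opponents. This is the noisy binary search problem of Karp and Kleinberg, except that a player, unlike a coin, can lose on purpose. We ask what it costs to guarantee that losing a match never raises the final rank. We give a simple deterministic algorithm with this guarantee whose number of matches is within a constant factor of the unrestricted optimum. A randomized version attains at least 7/8 of the Shannon capacity at every noise level. The capacity itself is attainable with this guarantee if and only if the bias $\varepsilon$ satisfies $(1-2\varepsilon)(1+2\varepsilon)^k=1$ for an integer $k$.

## 1 Introduction

**1.1 Problem Statements and Main Results** In the model of Karp and Kleinberg [12] there are $n$ coins with unknown heads probabilities $p_1\le\dots\le p_n$. We regard a flip of coin $i$ as a game between a newcomer and the $i$th weakest member of a ladder. Heads is a *loss* for the newcomer and tails is a *win*. Given a target $\tau$ and a tolerance $\varepsilon>0$, an algorithm flips coins and outputs a rank $i\in\{0,\dots,n\}$. The rank is *too high* if $i\ge1$ and $p_i\ge\tau+\varepsilon$, *too low* if $i<n$ and $p_{i+1}\le\tau-\varepsilon$, and *good* otherwise. The output must be good with probability at least $1-\delta$, where $\delta\le1/4$.

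Imagine that the flips are recorded in advance in a *table*, with an infinite row of independent cells for each coin. To flip coin $i$, the algorithm reads an unread cell of its choice in row $i$. Write $X\le X'$ if every win in table $X$ is a win in $X'$. A deterministic algorithm is *monotone* if, whenever $X\le X'$ and it halts on both, its output on $X$ is at most its output on $X'$. A randomized algorithm is monotone if this holds for each value of its random seed.

A newcomer who throws games replaces the true table by a smaller one. Thus an algorithm is monotone when throwing never helps, even with foreknowledge of all results. By coupling tables, a monotone algorithm also gives a stronger newcomer a stochastically higher rank.

Our first result is a deterministic monotone algorithm which always halts after
$$O\big((\log n+\log(1/\delta))/\varepsilon^2\big)$$
flips. In the second version of the problem in [12], no tolerance is given and the exact rank is required. For this version we give a monotone algorithm whose expected number of flips is
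$$O\left(\frac{\log n+\log\log(1/\varepsilon(P))+\log(1/\delta)}{\varepsilon(P)^2}\right),\qquad \varepsilon(P)=\min_i|p_i-\tau|.$$
For $\tau=1/2$ and constant $\delta$, both bounds match the lower bounds of [12] for unrestricted algorithms.

We then study the leading constant, with $\tau=1/2$ and fixed $0<\varepsilon<1/2$. Put
$$p=\tfrac12-\varepsilon,\qquad q=\tfrac12+\varepsilon,\qquad C=q\ln 2q+p\ln 2p,\qquad \kappa=\frac{\ln(1/2p)}{\ln 2q}>1 .$$
Here $C$ is the capacity of the binary symmetric channel with error probability $p$. Define the *monotone capacity* $C_{\rm mon}$ as the supremum of the rates $r$ for which monotone algorithms can achieve error $o(1)$ with $(1+o(1))\ln(n)/r$ expected flips on every instance. We prove that
$$\tfrac78C\le C_{\rm mon}\le C,$$
that $C_{\rm mon}/C\to1$ as $\varepsilon\to0$, and that
$$C_{\rm mon}=C\quad\text{if and only if $\kappa$ is an integer.}$$
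So equality holds at $\varepsilon=(\sqrt5-1)/4\approx0.309$, at $\varepsilon\approx0.420$, at $\varepsilon\approx0.464$, and so on, and nowhere in between.

**1.2 A Naive Algorithm** Binary search with a majority vote at each level is monotone, but it takes $O(\log n\log\log n/\varepsilon^2)$ flips. Faster algorithms revise their earlier decisions, and a player can exploit the revisions.

Consider the backtracking algorithm of [12], with $n+1$ a power of two, $p_i=0$ for $i\le(n+1)/2$, and $p_i=1/2$ otherwise. An honest newcomer obtains rank $n$ with probability $n^{-\Omega(1)}$, because at each level the search has a constant chance of leaving the rightmost branch for good. Suppose he instead throws every game off that branch, and throws every termination test except at the node $(n,n+1)$. The search then returns to the branch each time it leaves, and he obtains rank $n$ with probability 1.

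Bayesian search can also be exploited. Take a continuum $[0,1]$ of opponents, always play the weighted median, and after each game reweight the two sides in the ratio $3:2$. After three games output the weighted median. A newcomer who beats exactly the opponents in $[0,1/2]$ will win, lose, lose, and finish below $1/2$. If he throws the first game, he wins the next two and finishes above $1/2$.

**1.3 Refining Walks and Optimal Algorithms** Our algorithms maintain a partition of the ladder and a walker at one of its division points. The newcomer plays the opponent at the walker's position. The walker moves one interval up after a win and one down after a loss, and *the interval just crossed is subdivided*. The output is the median of all positions played. Cutting each interval in half gives the optimal order of growth, and carefully chosen unequal cuts give the bounds on $C_{\rm mon}$.

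Without subdivision this walk is the up-and-down method of Dixon and Mood [5]. The median of the positions played is also used in [12]. Our proof of monotonicity rests on a comparison principle of Holmes and Salisbury [10, Theorem 1.3(iv)]. We need it for walks of unequal lengths, so we include a proof.

For the lower bound, we observe that an algorithm whose rate is near $C$ must nearly always play near the posterior median. When $\kappa$ is not an integer, two sequences of medians can overtake each other in a way that monotonicity forbids. Repairing this wastes a constant fraction of the flips.

**1.4 Applications and Earlier Work** Monotonicity matters whenever the subject of an adaptive test prefers a high score and can fail at will, as in placement games or computerized examinations. Incentives to lose have been studied in tournaments [4], and incentive compatibility has been studied for rating systems [2, 6]. That work does not address the query complexity of search, and we have not found the present question in the literature.

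For unrestricted algorithms, backtracking search goes back to Feige, Raghavan, Peleg and Upfal [7]. The rate $C$ is attained on instances with all $p_i\in\{p,q\}$ by [3, 1]. Gretta and Price [8] attain it on all instances when $\varepsilon<1/4$, with additive dependence on $\log(1/\delta)$. We follow their convention at the endpoints $\tau\pm\varepsilon$.

Playing the posterior median is Horstein's feedback code [11]. The noise levels with integer $\kappa$ are those at which Schalkwijk [14] found its medians to move regularly. In coding, this regularity only simplifies the analysis, since Horstein's code attains capacity at every noise level [15]. For monotone search it turns out to be necessary.

Two questions remain open. We do not know the exact value of $C_{\rm mon}$ when $\kappa$ is not an integer. Nor do we know whether the lower bound survives if throwing is only required to be unprofitable in expectation.

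## 2 The refining walk

Fix an odd integer $T$. A *plan* is a rooted tree whose nodes are intervals, called *edges*, and whose leaves all lie in generation $T$. The root is $[0,1]$, in generation 0. The children of an edge subdivide it, and an edge may have just one child. Let $S$ be the finite set of all endpoints in the plan, and let $k$ bound the number of children of an edge.

Given a *shift* $s\in[0,1/2]$, put $\varphi(x)=2(n+1)(x-s)$. The *opponent* at a point $x\in(0,1)$ is the element of $\{1,\dots,n\}$ nearest to $\varphi(x)$. A *match* at $x$ consists of $m$ flips of that coin, and it is won if fewer than $\tau m$ are heads. The $j$th match at $x$ uses cells reserved in advance for the pair $(x,j)$. Matches at 0 are won by default, and matches at 1 are lost by default.

The algorithm keeps a partition of $[0,1]$ into edges, whose endpoints are called *sites*. Initially the only edge is the root and the walker is at 0. It repeats the following step $T$ times.

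1. Play a match at the walker's site.
2. Move to the next site on the right after a win, or on the left after a loss.
3. Replace the edge just crossed by its children.

If $x^*$ is the median of the $T$ positions played, the output is the element of $\{0,\dots,n\}$ nearest to $\lfloor\varphi(x^*)\rfloor$.

**LEMMA 2.1. (MONOTONICITY LEMMA)** *For every plan and shift, the algorithm is monotone.*

*Proof.* Suppose $x\in S$ first appears as an endpoint in generation $g(x)$. It becomes a site when the walker has passed over it $g(x)$ times, and these passes alternate in direction, beginning rightward. Place at $x$ a stack of arrows: first these $g(x)$ directions, then the results of the matches at $x$, with wins pointing right. Viewed as moving between consecutive points of $S$, the walker always removes the top arrow at its position and follows it. If it removes $\nu(x)$ arrows at $x$, it plays $\max(0,\nu(x)-g(x))$ matches there.

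Consider tables $X\le X'$, and use primes for the second walk. Every right arrow for $X$ is a right arrow for $X'$. Suppose the second median is smaller, and choose a point strictly between the medians. The first walk plays more matches than the second to the right of this point, and fewer to its left. Hence there are $a<b$ with
$$\nu'(a)>\nu(a),\qquad \nu(b)>\nu'(b).$$

Take prefixes of the two arrow walks, of least total length, for which both inequalities hold. By minimality, the last move of the first prefix leaves $b$, the last move of the second leaves $a$, and both inequalities hold by exactly one. Delete these two moves. Now the first walker is at $b$, the second is at $a$, and $\nu=\nu'$ at both $a$ and $b$.

Let $r(x)$ and $l(x)$ count the right and left arrows removed at $x$. For consecutive points $x<x^+$ of $S\cap[a,b]$, counting net crossings gives
$$r(x)-l(x^+)=r'(x)-l'(x^+)+1.$$
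If $\nu(x)\le\nu'(x)$, then $r(x)\le r'(x)$. The identity then gives $l(x^+)<l'(x^+)$, which forces $\nu(x^+)<\nu'(x^+)$. Induction from $a$ yields $\nu(b)<\nu'(b)$, a contradiction. □

Edges of even generation are crossed rightward, and edges of odd generation leftward. Number the children of each edge $1,2,\dots$, starting from the end at which its crossing finishes. For $y\in(0,1)\setminus S$, let $e_0\supseteq\dots\supseteq e_T$ be the edges containing $y$, and let $i_j$ be the number of $e_j$ among the children of $e_{j-1}$. Let $J$ be the number of times the walker crosses $y$, so that $e_J$ belongs to the final partition.

Give a match the *score* $1$ if it sends the walker toward $y$. Give it the score $-N$ if it sends the walker away from $y$ across an edge with $N$ children.

**LEMMA 2.2.** *The total score of the matches to the right of $y$ is at most $\sum_{j\le J,\ j\text{ odd}}i_j$. The total score of those to the left is at most $1+\sum_{j\le J,\ j\text{ even}}i_j$.*

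*Proof.* Let $D\ge0$ count the sites in $(y,x]$, where $x$ is the walker's position. Initially $D=0$. The $j$th crossing of $y$, for odd $j$, raises $D$ from 0 to $i_j$. Each match to the right of $y$ decreases $D$ by its score, and nothing else changes $D$. The left side is the same, except that the count starts at 1. □

We will apply this lemma at a random point. Let $z$ be the least index with $p_z\ge\tau+\varepsilon$; if there is none, no rank is too high. Choose a *probe* $y$ with $\varphi(y)$ uniform in $(z-\frac12,z)$, independently of the run. Every opponent to the right of $y$ has index at least $z$. If the output is too high, more than $T/2$ matches were played to the right of $y$. The probe is uniform in a window of length $1/(4(n+1))$, and the final partition has at most $kT+1$ edges. Therefore, for every $t>0$,
$$\Pr(|e_J|\le t)\le4(n+1)(kT+1)\,t.\tag{2.1}$$
Outputs that are too low are treated symmetrically. There $z$ is the greatest index with $p_z\le\tau-\varepsilon$, and $\varphi(y)$ is uniform in $(z,z+\frac12)$.

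We also use the maximal form of the Azuma–Hoeffding inequality [9].

**LEMMA 2.3.** *Suppose each of $X_1,\dots,X_T$ takes values in a fixed interval of length $c$, and the mean of $X_t$ given the past is at least a constant $\mu_t$. The probability that some partial sum $\sum_{t\le u}(X_t-\mu_t)$ is below $-A$ is at most $\exp(-2A^2/(c^2T))$.*

When a sequence of scores has fewer than $T$ terms, we pad it with 1's.

## 3 A deterministic algorithm

**THEOREM 3.1.** *For every real $\tau$ and $0<\varepsilon\le1$, there is a deterministic monotone algorithm that outputs a good rank with probability at least $1-\delta$ and uses $O(\log(n/\delta)/\varepsilon^2)$ flips in the worst case.*

*Proof.* Cut every edge into two halves, and take $s=0$ and $m=\lceil1/\varepsilon^2\rceil$. The algorithm is monotone by Lemma 2.1.

A match to the right of the probe is won with probability at most $e^{-2}<1/6$. Its score therefore lies in $[-2,1]$ and has conditional mean at least $1/2$. Apply Lemma 2.3 with $A=T/8$. Outside an event of probability $e^{-T/288}$, an output that is too high implies a total score of at least $T/8$ to the right of the probe. Lemma 2.2 then gives $J+1\ge T/8$. Since $|e_J|=2^{-J}$, inequality (2.1) shows that the output is too high with probability at most
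$$e^{-T/288}+8(n+1)(2T+1)2^{-T/8}.$$
The same bound holds for an output that is too low. Their sum is at most $\delta$ for some $T=O(\log(n/\delta))$. □

For the second version of the problem, we must prevent a player from gaining by provoking a restart. We do so by letting each phase constrain all later ones.

**THEOREM 3.2.** *There is a deterministic monotone algorithm which, on every instance with $\varepsilon(P)>0$, outputs $\theta=\#\{i:p_i<\tau\}$ with probability at least $1-\delta$. Its expected number of flips is*
$$O\big([\log(n/\delta)+\log\log(4/\varepsilon(P))]/\varepsilon(P)^2\big).$$

*Proof.* In phase $j\ge1$, run the algorithm of Theorem 3.1 with targets $\tau-2^{-j}$ and $\tau+2^{-j}$. Each run has tolerance $2^{-j}$, error probability $\delta/(4j^2)$, and its own reserved cells. Call the outputs $a_j$ and $b_j$, and define
$$f_j(x)=\max(a_j,\min(b_j,x)).$$
Halt as soon as $f_1\circ\dots\circ f_j$ is constant on $\{0,\dots,n\}$, and output its value.

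This composition is nondecreasing in every $a_i$ and $b_i$, and hence in the table. Once it is constant, further phases would not change it. Comparing two tables at the later of their halting phases proves monotonicity.

With probability at least $1-\delta$, all the ranks $a_j,b_j$ are good for their targets. Then $a_j\le\theta\le b_j$, so every $f_j$ fixes $\theta$ and the output is $\theta$.

If $2^{1-j}\le\varepsilon(P)$, then $\theta$ is the only good rank for either target. Each such phase therefore makes $f_j$ constant with probability at least $7/8$, independently of the others. Phase $j$ costs $O(4^j\log(nj/\delta))$ flips, so the expected total is within a constant factor of the cost of the first such phase. □

## 4 A randomized algorithm near capacity

From now on $\tau=1/2$. In this section each match is a single flip. Put $\beta=2q$ and $k=\lceil\kappa\rceil$, so that $2p=2-\beta=\beta^{-\kappa}$. Let $N$ be the random variable with values in $\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ for which $\mathbb E\beta^{-N}=2p$. Then
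$$\mathbb E\sum_{i=1}^N\beta^{-i}=\frac{1-2p}{\beta-1}=1.\tag{4.1}$$
Define $\mu=q-p\,\mathbb EN$ and $R=\mu\ln\beta$.

**LEMMA 4.1.** *We have $\frac78C\le R\le C$, with $R=C$ when $\kappa$ is an integer. As $\varepsilon\to0$, $R/C=1-O(\varepsilon)$.*

*Proof.* Let $\lambda=\ln\beta\le2\varepsilon$. Since $C=(q-p\kappa)\lambda$ and $\mathbb Ee^{-\lambda N}=e^{-\lambda\kappa}$,
$$C-R=p\lambda(\mathbb EN-\kappa)=p\ln\mathbb Ee^{-\lambda(N-\mathbb EN)}.$$
This is nonnegative, and it vanishes when $N$ is constant. By Hoeffding's lemma it is at most $p\lambda^2/8\le\varepsilon^2/4$, while $C\ge2\varepsilon^2$ by Pinsker's inequality.

For small $\varepsilon$ we have $N\in\{1,2\}$ and $\Pr(N=2)=\beta(\beta-1)$. This gives $R=(\varepsilon+4\varepsilon^3)\ln(1+2\varepsilon)$, whereas $C=2\varepsilon^2+O(\varepsilon^4)$. □

We construct the plan by size-biasing a branching process, a device we take from [13]. Consider an ordered tree of depth $T$ whose numbers of children are independent copies of $N$. Give the leaf with child numbers $i_1,\dots,i_T$ the weight $\beta^{-(i_1+\dots+i_T)}$, and let $Z$ be the total weight. By (4.1), $\mathbb EZ=1$.

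The algorithm draws a tree with probability $Z$ times its branching process probability, and gives each leaf a length equal to its weight divided by $Z$. It draws the shift independently and uniformly from $[0,1/2]$. We count only flips, and not the work of drawing the tree. When $\kappa$ is an integer the plan is deterministic: every edge is cut in the proportions $\beta^{-1},\dots,\beta^{-\kappa}$.

**LEMMA 4.2.** *Draw the plan as above, and let $y$ be an independent uniform point of $[0,1]$.*

1. *The numbers $i_1,\dots,i_T$ are independent and identically distributed. Given these and the numbers of children along $e_0,\dots,e_{T-1}$, the remaining numbers of children are independent copies of $N$.*
2. *For $0<\gamma<1$, with probability at least $1-2\gamma$, every $j$ satisfies*
$$|e_j|\le(kT+1)^2\gamma^{-2}\beta^{-(i_1+\dots+i_j)}.$$

*Proof.* The probability of drawing a given tree, with $y$ in a given leaf, is the branching process probability of the tree times $\prod_j\beta^{-i_j}$. By (4.1) this factors as stated in part 1.

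Let $Z_j$ be the total leaf weight computed in the subtree rooted at $e_j$. Then $|e_j|=\beta^{-(i_1+\dots+i_j)}Z_j/Z$. The leaf $e_T$ contributes at most 1 to $Z_j$. By part 1, each of the at most $kT$ subtrees hanging off the path contributes at most 1 in expectation. Thus $\mathbb EZ_j\le kT+1$. Also $\mathbb E(1/Z)=1$ under the size-biased law. By Markov's inequality and a union bound, the events $\max_jZ_j>(kT+1)^2/\gamma$ and $1/Z>1/\gamma$ each have probability at most $\gamma$. □

**THEOREM 4.1.** *The randomized algorithm is monotone. It outputs a good rank with probability at least $1-\delta$ using at most*
$$T=\frac{\ln n}{R}+O_\varepsilon\Big(\sqrt{\ln n\,\ln(1/\delta)}+\ln(1/\delta)\Big)$$
*flips. In particular, $C_{\rm mon}\ge R$.*

*Proof.* Monotonicity is Lemma 2.1. We bound the probability that the output is too high. By monotonicity we may assume that $p_i=q$ for every $i\ge z$. Then each match at an interior site to the right of the probe $y$ is won with probability exactly $p$.

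Define the *reflected walk* by declaring all matches to the left of $y$ to be wins. Stop it when it has played $T$ matches to the right of $y$, or when it is about to cross a leaf. Both walks always re-enter the right side at the right end of the current edge containing $y$. Hence the actual matches to the right of $y$ form an initial segment of those of the reflected walk. The law of the reflected walk depends only on the tree and the leaf containing $y$, and not on the lengths or the shift.

Put $\gamma=\delta/18$ and $A=(k+1)\sqrt{T\ln(1/\gamma)}$. Consider three events.

(a) For every $u$, if the reflected walk plays $u$ matches to the right of $y$, the first $u$ have total score at least $\mu u-A$.

(b) Every partial sum of $i_1-i_2+i_3-\cdots$ is at most $A+k$.

(c) The inequalities in part 2 of Lemma 4.2 hold.

Suppose first that $y$ is uniform in $[0,1]$. A win to the right of $y$ crosses an edge that does not contain $y$ and has not been crossed before. By Lemma 4.2 its number of children is a fresh copy of $N$. So the scores lie in $[-k,1]$ and have conditional mean at least $\mu$. Lemmas 2.3 and 4.2 show that (a), (b) and (c) fail with total probability at most $4\gamma$. Because of the random shift, the actual probe has density at most 2 given the plan. For the probe, the failure probability is therefore at most $8\gamma$.

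Suppose all three events hold and the output is too high. By (a) and Lemma 2.2, the sum of $i_j$ over odd $j\le J$ is at least $\mu T/2-A$. By (b),
$$i_1+\dots+i_J\ge\mu T-3A-k.$$
Now (c) bounds $|e_J|$, and (2.1) gives
$$\Pr(\text{too high})\le8\gamma+4(n+1)(kT+1)^3\gamma^{-2}\beta^{3A+k}e^{-RT}.$$
The second term is at most $\gamma$ for some $T$ of the stated size.

For an output that is too low, exchange odd and even. The alternating sums in (b) then have nonpositive mean, so $A$ replaces $A+k$. Since $k\ge2$, this absorbs the extra 1 in Lemma 2.2, and the same bound results. The total error probability is at most $18\gamma=\delta$. □

## 5 An information-theoretic lower bound

Let $\theta$ be uniform in $\{0,\dots,n\}$, with $p_i=p$ for $i\le\theta$ and $p_i=q$ for $i>\theta$. The only good rank is $\theta$. Consider a deterministic algorithm, viewed as a decision tree, with average error probability $\delta$. In this section $T$ is its number of flips, and we may assume $\mathbb ET<\infty$.

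The *quantile* of coin $i$ at a node $v$ is $F_v(i)=\Pr(\theta<i\mid v)$. A coin of quantile $x$ shows heads with conditional probability $\frac12+2\varepsilon(x-\frac12)$. By Pinsker's inequality, the flip has mutual information at most $C-8\varepsilon^2(x-\frac12)^2$ with $\theta$. Given $\eta>0$, call a flip *wasteful* if $|x-\frac12|>\eta$, and let $Y$ count the wasteful flips. The chain rule and Fano's inequality give
$$(1-\delta)\ln(n+1)-\ln2\le C\,\mathbb ET-8\varepsilon^2\eta^2\,\mathbb EY.\tag{5.1}$$
In particular $C_{\rm mon}\le C$. Assume from now on that $\kappa$ is not an integer. We will show that monotonicity forces $\mathbb EY=\Omega(\log n)$.

We begin with a continuous problem. A point $\Theta$ is uniform in $[0,1]$, and a game at position $x$ is won with probability $q$ if $x\le\Theta$ and with probability $p$ otherwise. Suppose every game is played at the posterior median. A win (W) multiplies the density by $\beta$ to the right of the median and by $\beta^{-\kappa}$ to its left. A loss (L) does the reverse. Put $\zeta=1-1/(2\beta)$, the median after one win.

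**LEMMA 5.1. (OVERTAKING LEMMA)** *There are infinite sequences of results $\omega_1,\omega_2$, points $0<\xi_1<\zeta<\xi_2<1$, and disjoint compact sets $K_1\ni\xi_1$ and $K_2\ni\xi_2$ with the following properties.*

1. *Along $\omega_j$, the posterior converges to the point mass at $\xi_j$.*
2. *Every loss in $\omega_1$ occurs in $K_1$, and every win in $\omega_2$ occurs in $K_2$.*
3. *The second game of $\omega_1$ is played at $\zeta$.*

*Proof.* The pair WL replaces the posterior distribution function $F$ by $G\circ F$. Here $G$ is piecewise linear, with slope $\beta^2$ on $[\frac12,\zeta]$ and slope $4pq<1$ elsewhere. Its fixed points are $0$, $1$ and $\xi_1=\beta/(1+\beta)$, and it moves every other point away from $\xi_1$.

Take $\omega_1=(\mathrm{WL})^\infty$. The posterior concentrates at $\xi_1$. The wins occur at the points $G^{-j}(\frac12)$, which increase to $\xi_1$. The losses occur at the points $G^{-j}(\zeta)$, which decrease to $\xi_1$. Put $K_1=[\xi_1,\zeta]$. In the coordinate
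$$\psi(x)=-\log_\beta\big(2(1-x)\big)$$
we have $\psi(K_1)\subset(\frac12,1]$, because $(1+\beta)/2>\sqrt\beta$.

Choose an integer $b\ge1$ such that the fractional part of $-b\kappa$ lies in $(0,\frac12]$. Such a $b$ exists: if $b=1$ fails, the fractional parts descend in equal steps smaller than $\frac12$ until they enter this interval.

Take $\omega_2=\mathrm L^b\mathrm W^a(\mathrm{WL})^\infty$, with $a$ so large that the median after $\mathrm L^b\mathrm W^a$ exceeds $\zeta$. If the median $x$ after $\mathrm L^b\mathrm W^i$ exceeds $\frac12$, it exceeds all earlier positions. The density to its right is then $\beta^{i-b\kappa}$, so $\psi(x)=i-b\kappa$ and $x\notin K_1$. Medians at most $\frac12$ also lie outside $K_1$.

The analysis of $G$, applied in quantile coordinates, shows that the wins in the final alternating part increase to a point $\xi_2\in(\zeta,1)$ at which the posterior concentrates. These wins all lie to the right of $\zeta$. Let $K_2$ be the closure of the set of positions of wins in $\omega_2$. □

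We now fix constants depending only on $\varepsilon$. Choose $0<c<1/8$ so that:

- the distance between $K_1$ and $K_2$ exceeds $2c$;
- $\xi_1+2c<\zeta<\xi_2-2c$;
- all positions along $\omega_1$ and $\omega_2$ lie in $[2c,1-2c]$.

Put $Q=[c,1-c]$ and $I_j=[\xi_j-c,\xi_j+c]\subseteq Q$. Choose $\ell\ge2$ so that, after the first $\ell$ results of $\omega_j$, the posterior mass outside $I_j$ is below $c/10$, for both $j$.

The positions and the posterior depend continuously on the quantiles played. So we can choose $0<\eta<1/4$ with the following property. If these $\ell$ results occur in non-wasteful games, then each position is within $c$ of its position under the median rule, and the mass outside $I_j$ is still below $c/10$.

Say that a run of the algorithm *marks* a node $v$ on its path if at least one of the following holds.

(i) The output is wrong.

(ii) Among the first $\ell$ nodes of the path starting at $v$, there is a leaf or a wasteful flip.

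(iii) The run makes a wasteful flip of a coin whose quantile lies in $Q$ at $v$, but lies outside $Q$ at every node $\ell$ or more steps after $v$.

**LEMMA 5.2.** *If the algorithm is monotone, then a run that reaches $v$ marks it with conditional probability at least $p^\ell/2$.*

*Proof.* Each result has conditional probability at least $p$. Follow the first $\ell$ results of $\omega_1$, and of $\omega_2$, from $v$. If either path satisfies (ii), we are done. Otherwise they end at nodes $v_1$ and $v_2$. It suffices to couple a run through $v_1$ with a run through $v_2$ so that, with probability at least $1/2$, one of them marks $v$.

Place coin $i$ at position $F_v(i)$, and represent $\theta$ as the number of coins at positions at most $\Theta$. Conditional on $v$, this identifies the search with the continuous problem. Draw $\Theta_j$ from the posterior at $v_j$. Give every cell an independent uniform number $U\in[0,1]$, shared by the two runs. From $v_j$ onward, run $j$ wins a cell at position $x$ if $U<q$ when $x\le\Theta_j$, and if $U<p$ otherwise.

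In run $j$, the posterior mass outside $I_j$ is a nonnegative martingale that starts below $c/10$ at $v_j$. It stays below $c$ with probability at least $0.9$. Also $\Theta_j\in I_j$ with probability at least $0.9$. All four of these events hold with probability at least $0.6$. Assume that they do, and that both outputs are correct, since otherwise (i) applies.

The second coin flipped on the way from $v$ to $v_1$ lies within $c$ of $\zeta$, and so lies strictly between $I_1$ and $I_2$. Hence run 1 outputs a strictly lower rank than run 2.

It follows that some cell is lost in run 1 and won in run 2. To see this, complete the cells read by run 1 to a table using wins, and those read by run 2 using losses. If there were no such cell, the second table would be at most the first, contradicting monotonicity.

Let $x$ be the position of this cell. The cell was not read before $v$, since the runs agree up to $v$. If $x\notin Q$, then neither run reads it between $v$ and $v_j$, and it lies on the same side of $\Theta_1$ and $\Theta_2$. It would then have the same result in both runs. Therefore $x\in Q$.

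If run $j$ reads the cell before $v_j$, or if $x\in I_j$, then $x$ is within $c$ of $K_j$. This cannot hold for both $j$. So for some $j$, run $j$ reads the cell at or after $v_j$, and $x\notin I_j$. From $v_j$ onward the mass outside $I_j$ is below $c$, so this coin's quantile stays outside $Q$. In particular the flip is wasteful, and run $j$ satisfies (iii). □

**THEOREM 5.1.** *If $\kappa$ is not an integer, there is a constant $\alpha=\alpha(\varepsilon)>0$ such that, for all sufficiently large $n$, every monotone algorithm with error probability at most $\alpha$ uses at least $(1+\alpha)\ln(n)/C$ expected flips on some instance with all $p_i\in\{p,q\}$.*

*Proof.* First let the algorithm be deterministic. A run marks at most $\ell(Y+1)$ nodes under (ii). A wasteful flip can mark $v$ under (iii) only if $v$ is among the $\ell$ nodes ending with the last node at which its coin has quantile in $Q$. So at most $\ell Y$ nodes are marked under (iii).

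Let $T_0=\lfloor\frac12\log_2n\rfloor$. There are at most $\sqrt n$ leaves of depth less than $T_0$, and each is correct for only one value of $\theta$. Hence $\Pr(T\ge T_0)\ge1-\delta-n^{-1/2}$. Counting the marked nodes of depth less than $T_0$ and using Lemma 5.2, we obtain
$$\tfrac12p^\ell\,(1-\delta-n^{-1/2})\,T_0\le\delta T_0+\ell(2\,\mathbb EY+1).\tag{5.2}$$

Inequalities (5.1) and (5.2) are linear in $\delta$, $\mathbb ET$ and $\mathbb EY$. Averaging over the seed extends them to randomized monotone algorithms. For $\delta\le p^\ell/8$ and large $n$, (5.2) gives $\mathbb EY\ge c'\ln n$, where $c'>0$ depends only on $\varepsilon$. Then (5.1) gives
$$C\,\mathbb ET\ge(1-\delta+8\varepsilon^2\eta^2c')\ln n-\ln2.$$
The theorem follows with $\alpha=\min(p^\ell/8,\ 2\varepsilon^2\eta^2c')$. □

Together with Lemma 4.1 and Theorem 4.1, this proves that $C_{\rm mon}=C$ exactly when $\kappa$ is an integer.
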